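# A Short Proof of Exact Continuous $\ell_{2,0}$-Norm Relaxation through Randomized Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soubies, Chinatto, Larzabal, Romano, and Blanc-Féraud proved that replacing the $\ell_{2,0}$ term of a penalized least-squares criterion by a group minimax concave penalty preserves the global minimizers and creates no new local minimizer. Their assumption is that each penalty parameter $\gamma_n$ and the corresponding column of the model matrix satisfy $\gamma_n\|\mathbf A_{\cdot n}\|_2^2<1$. We derive this theorem from one mean-variance identity for a random rounding of the rows. The local statement is the case of a small step toward the rounded matrix, and the preservation of global minimizers is the case of a full step. The proof uses no derivative, no row-by-row descent, and no compactness argument. Under the weaker assumption $\gamma_n\|\mathbf A_{\cdot n}\|_2^2\le1$, we also show that every rounding of a local (resp., global) minimizer of the relaxation is a local (resp., global) minimizer of the initial criterion.**

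***Index Terms*—Exact relaxations, $\ell_{2,0}$-norm minimization, MMV-sparse optimization, randomized rounding.**

## I. Introduction

Row-sparse least-squares problems arise whenever several measurement vectors are explained by the same few columns of a dictionary. A standard instance is on-grid direction-of-arrival (DOA) estimation, where the active columns identify the directions of the sources [1], [2]. The $\ell_{2,0}$ pseudo-norm, which counts these columns, is discontinuous, so it is often replaced by a continuous surrogate such as the group version [3] of the minimax concave penalty (MCP) [4]. The resulting relaxation is called *exact* if it has the same global minimizers as the initial criterion and no additional local minimizer.

For one measurement vector, such properties were studied in [5], [6]. They were extended to quadratic envelopes of general penalties in [7], using a structure theorem for convex envelopes and a bound on the operator norm of the model matrix, and to non-quadratic data terms in [8]. For several measurement vectors, exactness under a bound on the column norms alone is due to Soubies *et al.* [9, Theorem 2]. Their proof, the simplest we know of, has three stages. It differentiates one-dimensional restrictions of the relaxation twice to obtain strict concavity. It deduces that local minimizers have no small nonzero row. Finally, for the preservation of global minimizers, it selects a competitor without small nonzero rows. This selection is justified there in one sentence, and spelling it out takes a row-by-row descent or a compactness argument.

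A separate line of work treats sparsity probabilistically. Randomized rounding goes back to [10], and the unbiased rule that we use (keep an entry with probability proportional to its size, capped at one, then rescale it) is that of [11]. Bernoulli reformulations of $\ell_0$-type regression appear in [12], [13], [14]. Closest to our argument, LeJeune *et al.* [15, Section 4.3] observed that MCP can be read as a stochastic binary smoothing of the $\ell_0$ penalty. We are not aware of an earlier use of these ideas to prove the theorem of [9].

*Contributions:* We give a self-contained proof of [9, Theorem 2], under its original assumption $\gamma_n\|\mathbf A_{\cdot n}\|_2^2<1$ (Theorem 1). The three stages above are replaced by a single identity, which gives the mean value of the relaxation along the segment from a matrix to its random rounding (Lemma 2). As a by-product, we treat the limit case $\gamma_n\|\mathbf A_{\cdot n}\|_2^2\le 1$, which is mentioned without proof in [9, Remark 2] and where exactness holds up to rounding (Proposition 3).

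*Notations:* We write $\mathbb I_N=\{1,\dots,N\}$. The $n$th row of $\mathbf X$ is $\mathbf X_{n\cdot}$, the $n$th column of $\mathbf A$ is $\mathbf A_{\cdot n}$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The support of a matrix is the set of indices of its nonzero rows, and $\|\cdot\|_{2,0}$ is the cardinality of the support. Every expectation $\mathbb E$ below is a finite weighted average.

## II. Group-Sparse Problem and its Relaxation

Let $\mathbf A\in\mathbb C^{M\times N}$, $\mathbf B\in\mathbb C^{M\times L}$, $\lambda>0$, and $\gamma_1,\dots,\gamma_N>0$. For $\mathbf X\in\mathbb C^{N\times L}$, define

$$F_0(\mathbf X)=\tfrac12\|\mathbf A\mathbf X-\mathbf B\|_{\mathrm F}^2+\lambda\|\mathbf X\|_{2,0},\tag{1}$$

$$\tilde F(\mathbf X)=\tfrac12\|\mathbf A\mathbf X-\mathbf B\|_{\mathrm F}^2+\sum_{n\in\mathbb I_N}\phi(\gamma_n,\lambda;\|\mathbf X_{n\cdot}\|_2),\tag{2}$$

where, for $x\ge0$,

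$$\phi(\gamma,\lambda;x)=\lambda-\frac1{2\gamma}\big(x-\sqrt{2\lambda\gamma}\big)^2\,\mathbb 1_{\{x\le\sqrt{2\lambda\gamma}\}}.$$

As $\mathbf B$ is arbitrary, this covers both the reduced problem of [9], where $\mathbf B=\mathbf Y\mathbf V\mathbf D^{\mathrm T}$, and the unreduced one, where $\mathbf B=\mathbf Y$.

In terms of the numbers

$$p_n(\mathbf X)=\min\Big\{1,\ \|\mathbf X_{n\cdot}\|_2/\sqrt{2\lambda\gamma_n}\Big\}\in[0,1],$$

definition (2) reads

$$\tilde F(\mathbf X)=\tfrac12\|\mathbf A\mathbf X-\mathbf B\|_{\mathrm F}^2+\lambda\sum_{n\in\mathbb I_N}\Big[1-\big(1-p_n(\mathbf X)\big)^2\Big].\tag{3}$$

We call row $n$ *fractional* if $0<p_n(\mathbf X)<1$. The bracket in (3) equals $0$ for a zero row, equals $1$ when $p_n(\mathbf X)=1$, and is smaller than $1$ for a fractional row. Therefore

$$\tilde F(\mathbf X)\le F_0(\mathbf X),\quad\text{with equality if $\mathbf X$ has no fractional row.}\tag{4}$$

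## III. Exactness of the Relaxation $\tilde F$

Denote by $\mathcal L_0$ and $\mathcal G_0$ the sets of local and global minimizers of $F_0$, and by $\tilde{\mathcal L}$ and $\tilde{\mathcal G}$ those of $\tilde F$.

**Theorem 1** ([9, Theorem 2]). *If $\gamma_n\|\mathbf A_{\cdot n}\|_2^2<1$ for all $n\in\mathbb I_N$, then*

$$\tilde{\mathcal L}\subseteq\mathcal L_0\quad\text{and}\quad\tilde{\mathcal G}=\mathcal G_0.$$

The idea is to read $p_n(\mathbf X)$ as a probability and to perturb it at random without changing its mean. In (3), each unit of variance raises the mean data term by $\lambda\gamma_n\|\mathbf A_{\cdot n}\|_2^2$ and lowers the mean penalty by $\lambda$. The assumption says that the second effect is the larger one.

### A. Preliminary Lemma

Fix $\mathbf X$, write $p_n=p_n(\mathbf X)$, and let $\omega$ index the fractional rows of $\mathbf X$. For $n\in\omega$, draw independent variables $\xi_n\in\{0,1\}$ with $\mathbb P(\xi_n=1)=p_n$. For $t\in[0,1]$, let $\mathbf X^t$ be the random matrix obtained from $\mathbf X$ by multiplying each row $n\in\omega$ by $q_n/p_n$, where

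$$q_n=(1-t)p_n+t\xi_n.$$

Thus $\mathbf X^t=(1-t)\mathbf X+t\mathbf X^1$. We call the finitely many values of $\mathbf X^1$ the *roundings* of $\mathbf X$.

**Lemma 2.** *The roundings of $\mathbf X$ have no fractional row and, for all $t\in[0,1]$,*

$$\mathbb E\,\tilde F(\mathbf X^t)=\tilde F(\mathbf X)-\lambda t^2\sum_{n\in\omega}\big(1-\gamma_n\|\mathbf A_{\cdot n}\|_2^2\big)\,p_n(1-p_n).\tag{5}$$

*Proof.* For $n\in\omega$, the vector $\mathbf X_{n\cdot}/p_n$ has norm $\sqrt{2\lambda\gamma_n}$ and $q_n\in[0,1]$. Hence $p_n(\mathbf X^t)=q_n$, which is $0$ or $1$ when $t=1$. This proves the first claim.

The $q_n$ are independent, with mean $p_n$ and variance $v_n=t^2p_n(1-p_n)$. Moreover,

$$\mathbf A\mathbf X^t-\mathbf B=(\mathbf A\mathbf X-\mathbf B)+\sum_{n\in\omega}(q_n-p_n)\,\mathbf A_{\cdot n}\mathbf X_{n\cdot}/p_n,$$

where the rank-one matrix $\mathbf A_{\cdot n}\mathbf X_{n\cdot}/p_n$ has squared Frobenius norm $2\lambda\gamma_n\|\mathbf A_{\cdot n}\|_2^2$. When the squares are expanded, all cross terms have zero mean, so

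$$\begin{aligned}
\mathbb E\,\tfrac12\|\mathbf A\mathbf X^t-\mathbf B\|_{\mathrm F}^2&=\tfrac12\|\mathbf A\mathbf X-\mathbf B\|_{\mathrm F}^2+\lambda\sum_{n\in\omega}\gamma_n\|\mathbf A_{\cdot n}\|_2^2\,v_n,\\
\mathbb E\,(1-q_n)^2&=(1-p_n)^2+v_n.
\end{aligned}$$

Substituting into (3) gives (5). □

### B. Proof of Theorem 1

By assumption, every term of the sum in (5) is positive.

1) $\underline{\tilde{\mathcal L}\subseteq\mathcal L_0\text{ and }\tilde{\mathcal G}\subseteq\mathcal G_0}$ (small $t$). Let $\mathbf X$ minimize $\tilde F$ over a neighborhood $\mathcal V$ of $\mathbf X$, taken to be the whole space in the global case. For small $t>0$, all values of $\mathbf X^t$ lie in $\mathcal V$, so $\mathbb E\,\tilde F(\mathbf X^t)\ge\tilde F(\mathbf X)$. By (5), $\omega$ is empty. Then (4) gives

$$F_0(\mathbf X)=\tilde F(\mathbf X)\le\tilde F(\mathbf W)\le F_0(\mathbf W)\qquad\forall\,\mathbf W\in\mathcal V.$$

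2) $\underline{\mathcal G_0\subseteq\tilde{\mathcal G}}$ ($t=1$). Let $\hat{\mathbf X}\in\mathcal G_0$. For every $\mathbf X$, Lemma 2 and (4) give

$$\tilde F(\mathbf X)\ge\mathbb E\,\tilde F(\mathbf X^1)=\mathbb E\,F_0(\mathbf X^1)\ge F_0(\hat{\mathbf X})\ge\tilde F(\hat{\mathbf X}).\tag{6}$$

Hence $\hat{\mathbf X}\in\tilde{\mathcal G}$. □

**Remark 1.** *The comparison of the two criteria through (4) is standard [7], [9], and $1-\gamma_n\|\mathbf A_{\cdot n}\|_2^2$ is, up to the factor $-1/\gamma_n$, the curvature computed in [9, Lemma 4]. The simplification comes from moving all rows at once. The curvature computation in [9] is valid for one row at a time, because the data term couples the rows. Independence cancels this coupling on average, so the formula that excludes fractional local minimizers also supplies the competitor in (6).*

## IV. The Limit Case

The strict inequality in Theorem 1 cannot be dropped. For $M=N=L=1$, $\mathbf A=\mathbf B=\gamma_1=1$, and $\lambda=1/2$, one has $\tilde{\mathcal G}=[0,1]$ whereas $\mathcal G_0=\{0,1\}$. Identity (5), however, requires no upper bound on the $\gamma_n$, and it shows that rounding repairs this defect. The next result is a multiple-measurement counterpart of those of [5]. Its proof is in the *Supplementary Material* and plays no role in Theorem 1.

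**Proposition 3.** *Assume that $\gamma_n\|\mathbf A_{\cdot n}\|_2^2\le1$ for all $n\in\mathbb I_N$. Then*

1) *$\mathcal G_0\subseteq\tilde{\mathcal G}$.*
2) *If $\mathbf X\in\tilde{\mathcal L}$ (resp., $\mathbf X\in\tilde{\mathcal G}$), then every rounding $\mathbf R$ of $\mathbf X$ belongs to $\mathcal L_0$ (resp., $\mathcal G_0$) and satisfies $F_0(\mathbf R)=\tilde F(\mathbf X)$.*

## References

[1] D. Malioutov, M. Cetin, and A. S. Willsky, "A sparse signal reconstruction perspective for source localization with sensor arrays," *IEEE Transactions on Signal Processing*, vol. 53, no. 8, pp. 3010–3022, 2005.

[2] M. M. Hyder and K. Mahata, "Direction-of-arrival estimation using a mixed $\ell_{2,0}$ norm approximation," *IEEE Transactions on Signal Processing*, vol. 58, no. 9, pp. 4646–4655, 2010.

[3] J. Huang, P. Breheny, and S. Ma, "A selective review of group selection in high-dimensional models," *Statistical Science*, vol. 27, no. 4, 2012.

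[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *The Annals of Statistics*, vol. 38, no. 2, pp. 894–942, 2010.

[5] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem," *SIAM Journal on Imaging Sciences*, vol. 8, no. 3, pp. 1607–1639, 2015.

[6] ——, "A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization," *SIAM Journal on Optimization*, vol. 27, no. 3, pp. 2034–2060, 2017.

[7] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *Journal of Optimization Theory and Applications*, vol. 183, no. 1, pp. 66–84, 2019.

[8] M. Essafri, L. Calatroni, and E. Soubies, "Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms," arXiv:2402.06483, 2024.

[9] E. Soubies, A. Chinatto, P. Larzabal, J. M. T. Romano, and L. Blanc-Féraud, "Direction-of-arrival estimation through exact continuous $\ell_{2,0}$-norm relaxation," *IEEE Signal Processing Letters*, with supplementary material, hal-03047201.

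[10] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[11] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," arXiv:1710.09854, 2017.

[12] H. Dong, K. Chen, and J. Linderoth, "Regularization vs. relaxation: A conic optimization perspective of statistical variable selection," arXiv:1510.06083, 2015.

[13] M. Yin, N. Ho, B. Yan, X. Qian, and M. Zhou, "Probabilistic best subset selection via gradient-based optimization," arXiv:2006.06448, 2020.

[14] D. P. Woodruff *et al.*, "Accelerating scientific research with Gemini: Case studies and common techniques," arXiv:2602.03837, 2026.

[15] D. LeJeune, H. Javadi, and R. G. Baraniuk, "The flip side of the reweighted coin: Duality of adaptive dropout and regularization," arXiv:2106.07769, 2021.

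---

# Supplementary Material

## I. Proof of Proposition 3

The sum in (5) is nonnegative, which is all that (6) requires. This proves the first statement.

For the second one, let $\mathbf X$ minimize $\tilde F$ over an open set $\mathcal V\ni\mathbf X$. For small $t>0$, every value of $\tilde F(\mathbf X^t)$ is at least $\tilde F(\mathbf X)$, while their mean is at most $\tilde F(\mathbf X)$ by (5). Each outcome has positive probability, so all these values equal $\tilde F(\mathbf X)$. From now on, fix an outcome and set $\mathbf R=\mathbf X^1$.

1) $\underline{\text{Equality of values and global case}}$. Both $\mathbf X^t$ and the $p_n(\mathbf X^t)$ are affine in $t\in[0,1]$, so $\tilde F(\mathbf X^t)$ is a polynomial in $t$ by (3). Being constant for small $t$, it is constant on $[0,1]$. Hence $F_0(\mathbf R)=\tilde F(\mathbf R)=\tilde F(\mathbf X)$. If $\mathbf X\in\tilde{\mathcal G}$, this value is a lower bound for $\tilde F$, and thus for $F_0$ by (4). Therefore $\mathbf R\in\mathcal G_0$.

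2) $\underline{\text{Local case}}$. Let $n$ be in the support of $\mathbf R$. Then $\mathbf X^t_{n\cdot}$ is a positive multiple of $\mathbf X_{n\cdot}\neq\mathbf 0$, and $1-p_n(\mathbf X^t)=(1-t)(1-p_n)$. Since $\phi(\gamma_n,\lambda;\cdot)$ is continuously differentiable on $(0,+\infty)$, the gradient of $\tilde F$ with respect to row $n$ at $\mathbf X^t$, for the real inner product, exists and equals

$$\mathbf A_{\cdot n}^{\mathrm H}(\mathbf A\mathbf X^t-\mathbf B)+\sqrt{2\lambda/\gamma_n}\,(1-t)(1-p_n)\frac{\mathbf X_{n\cdot}}{\|\mathbf X_{n\cdot}\|_2}.$$

This expression is affine in $t$. It vanishes for small $t$, because $\mathbf X^t$ then minimizes $\tilde F$ over $\mathcal V$. It therefore vanishes at $t=1$, which gives $\mathbf A_{\cdot n}^{\mathrm H}(\mathbf A\mathbf R-\mathbf B)=\mathbf 0$.

These are the normal equations on the support of $\mathbf R$, so $\mathbf R$ minimizes the data term among matrices with that support. Now let $\mathbf W$ be close enough to $\mathbf R$ that its support contains that of $\mathbf R$ and that the two data terms differ by less than $\lambda$. If the supports are equal, $F_0(\mathbf W)\ge F_0(\mathbf R)$ by the above. Otherwise, the penalty of $\mathbf W$ is larger by at least $\lambda$, and the same inequality holds. Hence $\mathbf R\in\mathcal L_0$. □
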